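# TEST OF SYMMETRY IN REGRESSION WITH BOUNDED NOISE: THE MINIMAX RATES

Claude

*Autonomous unpublished manuscript*

We test whether a $\beta$-Hölder regression function on $[-1,1]^d$ is even, against alternatives separated in $L_2$. The design density is bounded above and away from zero. The noise has a smooth density of order $(1-z^2)^{\gamma-1}$, $0<\gamma<2$, on the known interval $(-1,1)$. We find the exact order of the minimax rate for all $\beta>0$ and $d\ge1$. The design density may be unknown if $d\le2$; for $d\ge3$ and some parameter values, our optimal test needs it to be known or even. For uniform noise, $d=1$ and $\beta>1$, the squared rate is $n^{-(2\beta+2/3)/(\beta+1)}$, in place of the rate $n^{-4\beta/(4\beta+1)}$ of Leblanc and Lepski. We also find the exact rate for tests that never reject a true hypothesis.

*Key words and phrases:* minimax hypothesis testing, composite hypothesis, nonregular noise, Hölder class.

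## 1. Introduction

The minimax study of symmetry of a regression curve goes back to F. Leblanc and O. Lepski [5]. They considered a random design on $[-1,1]$ with unknown density, smoothness $\beta>1$, and centered i.i.d. noise with known second and fourth moments. Their test detects asymmetry once $\|f(\cdot)-f(-\cdot)\|_2^2$ exceeds a large multiple of $n^{-4\beta/(4\beta+1)}$. For optimality they refer to the arguments of Yu. Ingster (see [3]), which apply to regular noise such as the Gaussian. Their model also admits the uniform, arcsine and semicircle laws. We determine how far the rate can be improved for noise of this kind.

Suppose that the noise lies within $t$ of an endpoint of its support with probability of order $t^\gamma$, $\gamma<2$. Then $f$ can be estimated with squared error $n^{-2\beta/(\gamma\beta+1)}$; see P. Hall and I. Van Keilegom [2], U. Müller and W. Wefelmeyer [7], and M. Jirak, A. Meister and M. Reiß [4]. Tests based on residuals were developed by H. Drees, N. Neumeyer and L. Selk [1]. The closest work is that of M. Reiß and M. Wahl [8]. In a Poisson model corresponding to one-sided noise with $\gamma=1$, and for $\beta\le1$, they found the squared $L_2$-rate $n^{-(2\beta+1/2)/(\beta+1)}$ for a *simple* null hypothesis.

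Symmetry is a composite hypothesis, with the even part of $f$ as a nuisance parameter. In the setting of [5] with Gaussian noise, this nuisance does not affect the rate. Under bounded noise it does. Let the noise density be smooth and of order $(1-z^2)^{\gamma-1}$ on $(-1,1)$. For $d=1$ and $\beta>1$, our main result says that the minimax squared separation is of order

$$
n^{-(2\beta+\upsilon)/(\gamma\beta+1)},\qquad
\upsilon=\begin{cases}1,&0<\gamma\le1/2,\\ 2/(2\gamma+1),&1/2<\gamma\le3/2,\\ 2\beta/(4\beta+2\gamma-3),&3/2<\gamma<2,\end{cases}
$$

with an extra factor $(\ln n)^{-1/2}$ at $\gamma=3/2$. If the even part were known, we would have $\upsilon=1$ throughout. Thus for $\gamma>1/2$ the lower bound must use a random even part. The two transitions occur at the arcsine and semicircle laws.

For $\gamma<3/2$, an optimal test rejects when no even function of the class is compatible with the data. Its error of the first type is zero. For $3/2\le\gamma<2$ no test with that property attains the minimax rate, and we add a second stage based on pairs of extreme residuals. The theorems below cover all $\beta>0$ and $d\ge1$, with the additional design condition (D2) in part of the range $d\ge3$.

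Section 2 describes the model and the tests, and Section 3 states the results. Section 4 derives them from five propositions, which are proved in the Appendix.

## 2. Problem statement and test procedure

We observe
$$Y_i=f(X_i)+\varepsilon_i,\qquad i=1,\dots,n.$$
The $X_i$ are i.i.d. with density $p$ on $\mathcal X=[-1,1]^d$. The $\varepsilon_i$ are i.i.d., independent of the design, and take values in $[-1,1]$. Their index $\gamma\in(0,2)$ is defined in Section 3.

Let $m$ be the largest integer strictly less than $\beta>0$. The class $\Sigma=\Sigma(L,\beta,M)$ consists of the functions with $\|f\|_\infty\le M$ whose partial derivatives of order $m$ are $(\beta-m)$-Hölder with constant $L$. Throughout, $g(x)=f(x)-f(-x)$. The hypotheses are
$$H_0:\ f\in\Omega_0=\{f\in\Sigma:\ g=0\},\qquad H_1:\ f\in\Omega_1(r)=\{f\in\Sigma:\ \|g\|_2^2\ge r\}.$$
The risk of a possibly randomized test $\Delta$ is
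$$R_n(\Delta,r)=\sup_{f\in\Omega_0}\mathbf P_f\{\Delta=1\}+\sup_{f\in\Omega_1(r)}\mathbf P_f\{\Delta=0\}.$$

Put
$$\beta_1=\min(\beta,1),\qquad \kappa=2\gamma+d/\beta_1,\qquad h=1/\lceil n^{1/(\gamma\beta+d)}\rceil,\qquad a=h^\beta,$$
so that $nh^da^\gamma\asymp1$. Define $\tau$ as follows.

| Case | Range | $\tau$ |
|---|---|---|
| I | $\kappa\le2$ | $h^{d/2}$ |
| II | $2<\kappa<4$; or $\kappa\ge4$ and $\beta\le1$ | $h^{d/\kappa}$ |
| III | $\kappa=4$, $\beta>1$ | $(h^d/\ln n)^{1/4}$ |
| IV | $\kappa>4$, $\beta>1$ | $h^{d\beta/(4\beta+\kappa-4)}$ |

Our two rates are
$$r_n=a^2\tau^2,\qquad \bar r_n=a^2h^{2d/\max(\kappa,2)}.$$
They coincide in cases I and II, while $r_n=o(\bar r_n)$ in cases III and IV.

Let $J=\lceil\tau^{-1/\beta}\rceil$ and $\eta=1/J$. In cases III and IV the ratio $\tau/\eta$ lies between two negative powers of $n$, and
$$\tau^4\Lambda\asymp h^d,\quad\text{where } \Lambda=\ln n\ \text{ in case III and }\ \Lambda=\eta^{\kappa-4}\ \text{ in case IV}.\tag{1}$$

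Write $\operatorname{sg}(x)$ for the sign of the first coordinate of $x$, and $\bar x=\operatorname{sg}(x)x$. We cut $\mathcal X_+=[0,1]\times[-1,1]^{d-1}$ into cubes of side $h$, called *cells*.

**First stage.** As in set-membership estimation [6], consider
$$\mathcal F=\{u\in\Sigma:\ |Y_i-u(X_i)|\le1\ \text{ for all } i\le n/2\}.$$
This compact convex set always contains $f$. Our first test is
$$\Delta^0=\mathbb I\{\mathcal F\cap\Omega_0=\varnothing\}.$$

**Second stage (cases III and IV only).** If $\Delta^0=0$, let $\hat s$ be the element of $\mathcal F\cap\Omega_0$ of least $L_2$-norm. Put $D=2C_0a/h$, with $C_0$ from Lemma 1. A cell $I$ is *retained* if, for every $u\in\mathcal F$, the function $u-\hat s$ is $D$-Lipschitz on $I$ and on $-I$. Let $\mathcal R$ be the union of the retained cells. Cut each of them into $J^d$ *blocks* of side $b=h\eta$, and write $x\sim y$ if $x$ and $y$ lie in the same block.

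In the spirit of [5], we now reconstruct a symmetric design. Let $p_0$ be a lower bound for $p$. From the second half of the sample we select $N=\lfloor p_0n/4\rfloor$ observations $(\tilde X_i,\tilde Y_i)$ and give them nominal positions $U_i$.

* If $p$ is even, take the first $N$ observations and put $U_i=\tilde X_i$.
* If $p$ is known, first keep each observation with probability $p_0/p(X_i)$, and then do the same.
* Otherwise, cut the cells and their mirror images into equal cubic bins of side of order $(n^{-1}\ln^2n)^{1/d}$. Draw $U_1,\dots,U_N$ independently and uniformly on $\mathcal X$. Attach to each $U_i$ the first unused observation in its bin.

By Chernoff's bound, the observations run out with probability $o(1)$. On that event the decision is arbitrary, and in the proofs we regard the second half as infinite.

Put $b_0=b(\tau/\eta)^{1/\kappa}$, $w(x,y)=4D(|x-y|+b_0)$, $w_{ij}=w(\bar U_i,\bar U_j)$ and $W_i=\tilde Y_i-\hat s(\tilde X_i)$. Define
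$$\hat T_n=-r_n\sum_{i\ne j}\mathbb I\{\bar U_i\sim\bar U_j\}\operatorname{sg}(U_i)\operatorname{sg}(U_j)\,\frac{(W_i-W_j-2+w_{ij})_+^2}{w_{ij}^4}.\tag{2}$$
The test $\Delta^1$ rejects if $\Delta^0=1$ or if $\hat T_n$ exceeds a constant $T_\alpha$.

## 3. Main results

We use the following assumptions.

**(D1)** $0<p_0\le p\le p_1<\infty$ on $\mathcal X$.

**(D2)** The density $p$ is known, or it is known to be even, or $\gamma(4\beta+\kappa-4)>d^2$.

**(N1)** $|\varepsilon_1|\le1$, and for $0<t\le1$ both $\mathbf P\{1-\varepsilon_1\le t\}$ and $\mathbf P\{1+\varepsilon_1\le t\}$ lie in $[q_0t^\gamma,q_1t^\gamma]$, where $q_0>0$.

**(N2)** $\varepsilon_1$ takes values in $(-1,1)$ and has a density $q\in C^2(-1,1)$ with $q(z)\asymp(1-z^2)^{\gamma-1}$ and $|q^{(k)}(z)|\le Cq(z)(1-z^2)^{-k}$, $k=1,2$.

Condition (N2) implies (N1). Condition (D2) is needed only in cases III and IV, and **there it holds automatically if $d\le2$**. Indeed, $\kappa\ge4$ then forces $\gamma\ge1$, so that $\gamma(4\beta+\kappa-4)>4$.

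**Theorem 1.** *Let $\beta>0$, $d\ge1$, $0<\gamma<2$ and $0<\alpha<1$. Assume (D1) and (N1).*

*i) The test $\Delta^0$ has zero error of the first type, and $\limsup_nR_n(\Delta^0,F\bar r_n)\le\alpha$ for $F$ large enough.*

*ii) In cases III and IV, assume also (D2). There are constants $T_\alpha$ and $F$ such that $\limsup_nR_n(\Delta^1,Fr_n)\le\alpha$.*

**Theorem 2.** *Let $\beta>0$, $d\ge1$ and $0<\gamma<2$. Assume (D1) and (N2), and allow the tests to depend on $p$ and $q$. Then*

*i) $\displaystyle\lim_{F\to0}\liminf_{n\to\infty}\inf_\Delta R_n(\Delta,Fr_n)=1$;*

*ii) the same holds with $\bar r_n$ in place of $r_n$, if the infimum is restricted to tests with zero error of the first type.*

Thus, under these assumptions, $r_n$ is the minimax rate. The rate $\bar r_n$ is minimax among tests that never reject a true hypothesis, whether or not $p$ is known. When (D2) fails in case III or IV, we prove only that the minimax rate for unknown $p$ lies between $r_n$ and $\bar r_n$.

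*Remark 1.* If the even part of $f$ is known, the rate is $a^2h^d$. To see this, subtract the even part and reject if some $|Y_i|>1$. The acceptance probability is at most $\exp(-cn\int|g|^\gamma)$. If $\int|g|^\gamma=O(1/n)$, then Lemma 1, applied to each cell, gives $\|g\|_\infty=O(a)$. Hence $\|g\|_2^2=O(a^{2-\gamma}/n)=O(a^2h^d)$. The two-point argument in Section 5.5 gives the matching lower bound. The unknown even part therefore costs a power of $n$ exactly when $\kappa>2$.

*Remark 2.* As $\gamma\uparrow2$, the exponent of $1/n$ in $r_n$ decreases strictly to the classical value $4\beta/(4\beta+d)$. The improvement on [5] is therefore polynomial for every $\gamma<2$.

## 4. Proof of Theorems 1 and 2

Below, $c$ and $C$ are positive constants depending only on $d,\beta,\gamma,L,M$ and the constants in the assumptions. The terms $o(\cdot)$ are uniform in $f$, and $n$ is large. Propositions 1–3 are stated under the assumptions of Theorem 1, and Propositions 4 and 5 under those of Theorem 2.

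**Proposition 1.** *For every $\alpha>0$ there is $B$ such that $\mathbf P_f\{\Delta^0=0\}\le\alpha+o(1)$ for every $f\in\Sigma$ that violates at least one of the inequalities*
$$\|g\|_\infty\le Ba,\qquad \int|g|^\kappa\le Ba^\kappa h^d.\tag{3}$$

**Proposition 2.** *In cases III and IV, fix $B$ and let $f\in\Omega_1(r_n)$ satisfy (3). With probability $1-o(1)$, either $\Delta^0=1$ or $\int_{\mathcal R}g^2\ge c\|g\|_2^2$.*

**Proposition 3.** *In cases III and IV, assume (D2), and condition on a first half of the sample for which $\Delta^0=0$. There is a random variable $\tilde T\le\hat T_n$ with $\operatorname{Var}\tilde T\le C$ and*
$$r_n\mathbf E\tilde T\ge c\int_{\mathcal R}g^2-Cb^2\|\nabla g\|_2^2-C\|g_*\|_2^2-o(r_n),$$
*where $g_*=g\,\mathbb I\{|g|>Db_0/2\}$. If $g=0$, then $\tilde T=\hat T_n$ and $\mathbf E\hat T_n=o(1)$.*

Let $\rho^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$ be the squared Hellinger distance. For random vectors, $\rho$ denotes the distance between their laws.

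**Proposition 4.** *For $0<\delta\le1$ there are priors on $\Omega_0$ and on $\Omega_1(c\delta^2r_n)$ whose mixture laws $P_0,P_1$ satisfy $\rho^2(P_0,P_1)\le C\delta^\gamma$.*

**Proposition 5.** *In cases III and IV, for $0<\delta\le1$ there is $f\in\Omega_1(c\delta^2\bar r_n)$ such that*
$$\mathbf P_f\Big\{\exists s\in\Omega_0:\ \max_{i\le n}|Y_i-s(X_i)|<1\Big\}\ge1-C\delta^\kappa.$$

**Proof of Theorem 1.** Under $H_0$ we have $f\in\mathcal F\cap\Omega_0$, so $\Delta^0=0$. The inequalities (3) imply $\|g\|_2^2\le C(B)\bar r_n$. For $\kappa\ge2$ this is Hölder's inequality, and for $\kappa<2$ it follows from $g^2\le(Ba)^{2-\kappa}|g|^\kappa$. Proposition 1 now gives i).

For ii), choose $T_\alpha$ so that $\operatorname{Var}\tilde T\le\alpha T_\alpha^2/2$. By Chebyshev's inequality, the error of the first type is at most $\alpha/2+o(1)$. Take $B$ from Proposition 1 at level $\alpha/2$. It remains to consider $f\in\Omega_1(Fr_n)$, $F\ge1$, satisfying (3).

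Since $b^{2\beta}\le r_n$, the last assertion of Lemma 1 gives
$$b^2\|\nabla g\|_2^2\le CF^{-1/\beta}\|g\|_2^2.$$
By (1) and (3),
$$\|g_*\|_2^2\le(Db_0/2)^{2-\kappa}Ba^\kappa h^d\le CB\,r_n(\tau/\eta)^{1+2/\kappa}\ln n=o(r_n).$$
Propositions 2 and 3 show that, for $F$ large enough and with probability $1-o(1)$, either $\Delta^0=1$ or the conditional mean of $\tilde T$ is at least $2T_\alpha$. Chebyshev's inequality bounds the error of the second type by $\alpha/2+o(1)$. ∎

**Proof of Theorem 2.** Every test has risk at least $1-\rho(P_0,P_1)$, because $\rho$ dominates the total variation distance (see [9, Chapter 2]). Thus i) follows from Proposition 4.

In ii), only cases III and IV need proof. Let $\Delta$ have zero error of the first type, and let $\{s_k\}$ be a countable subset of $\Omega_0$ that is dense in the uniform norm. The density of $\mathbf P_{s_k}$ is positive on $\{\max_i|Y_i-s_k(X_i)|<1\}$. Hence $\Delta$ accepts Lebesgue-almost everywhere on the union of these sets. That union is the event in Proposition 5, so $\mathbf P_f\{\Delta=0\}\ge1-C\delta^\kappa$. ∎

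## 5. Appendix

### 5.1. Preliminary results

The first lemma is a standard polynomial estimate. Its use with local extremes follows the idea of [4, Theorem 3.1].

**Lemma 1.** *There are an integer $N_0$ and a constant $C_0$, depending only on $\beta,d,L$, with the following property. Let $e$ be a difference of two elements of $\Sigma$. Cut a cube $I\subset\mathcal X$ of side $H$ into $N_0^d$ equal cubes, called its parts. If each part contains a point where $|e|\le A$, then for $x,y\in I$*
$$|e(x)|\le C_0\max(A,H^\beta),\qquad |e(x)-e(y)|\le C_0\max(A,H^\beta)\,(|x-y|/H)^{\beta_1}.$$
*Moreover, if $\beta>1$, every such difference satisfies $\|\nabla e\|_2\le C\|e\|_2^{1-1/\beta}$.*

*Proof.* For $\beta\le1$ take $N_0=1$. For $\beta>1$, let $P$ be the Taylor polynomial of $e$ of degree $m$ at the center of $I$. Then $|e-P|+H|\nabla(e-P)|\le CH^\beta$ on $I$. Equivalence of norms gives $H\sup_I|\nabla P|\le C\sup_I|P|$. Therefore
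$$\sup_I|P|\le A+CH^\beta+CN_0^{-1}\sup_I|P|,$$
and both inequalities follow for $N_0$ large.

For the last assertion, partition $\mathcal X$ into cubes of side $H=1/\lceil\|e\|_2^{-1/\beta}\rceil$. On each of them we may take $A^2=(N_0/H)^d\int_Ie^2$. Summation gives $\|\nabla e\|_2^2\le CH^{-2}(\|e\|_2^2+H^{2\beta})$. ∎

Call a density $\varphi$ on $\mathbb R$ *regular* if it is $C^2$ and compactly supported, its first two derivatives vanish wherever it does, and
$$\int\big(\varphi'^4/\varphi^3+\varphi''^2/\varphi\big)\le C.$$
The next lemma represents the noise as regular noise with a random scale.

**Lemma 2.** *Under (N2), one can define an integer random variable $K$ jointly with $\varepsilon$ so that $S=e^{-2|K|}$ has the following properties: $\mathbf P\{S\le y\}\le Cy^\gamma$ for all $y>0$; $1-|\varepsilon|\ge cS$; and, given $K$, the variable $\xi=\varepsilon/S$ has a regular density. Consequently*
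$$\rho^2(\varepsilon,\varepsilon+t)\le C|t|^\gamma.\tag{4}$$

*Proof.* Let $\zeta_0(v)=e^{-1/(1-v^2)}\mathbb I\{|v|<1\}$ and $\zeta=\zeta_0/\sum_{k\in\mathbb Z}\zeta_0(\cdot-k)$. Then $\zeta$ is a regular density, the ratios $\zeta'^4/\zeta^3$ and $\zeta''^2/\zeta$ are bounded, and $\sum_k\zeta(\cdot-k)=1$. Set
$$\mathbf P\{K=k\mid\varepsilon=z\}=\zeta(\operatorname{artanh}z-k),\qquad s_k=e^{-2|k|}.$$
This probability is positive on an interval of length $\asymp s_k$, on which $1-z^2\asymp s_k$. Hence $\mathbf P\{K=k\}\asymp s_k^\gamma$, and the first two properties follow.

Given $K=k$, the density of $\xi$ is
$$y\mapsto\frac{s_kq(s_ky)}{\mathbf P\{K=k\}}\;\zeta(\operatorname{artanh}(s_ky)-k).$$
Its support has bounded length. On the support, the first factor is of order one, and both this factor and $\operatorname{artanh}(s_ky)$ have two derivatives bounded uniformly in $k$. This proves regularity. A regular density has bounded Fisher information, so $\rho^2(\varepsilon,\varepsilon+t)\le C\mathbf E\min(1,t^2/S^2)\le C|t|^\gamma$. ∎

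**Lemma 3.** *Let $\Xi$ be a random vector with independent coordinates having regular densities, and let $\omega$ be an independent fair sign. For all vectors $u,v$,*
$$\rho^2\big(\Xi+\omega(u+v),\ \Xi+\omega(u-v)\big)\le C|u|^2|v|^2,$$
*where $C$ does not depend on the dimension of $\Xi$.*

*Proof.* Let $\Phi=\prod\varphi_l$ be the density of $\Xi$. The scores $\lambda_l=\varphi_l'/\varphi_l$ are independent and centered, with bounded fourth moments. The directional derivatives satisfy
$$\frac{\partial_u\Phi}{\Phi}=\sum u_l\lambda_l,\qquad \frac{\partial_u\partial_v\Phi}{\Phi}=\Big(\sum u_l\lambda_l\Big)\Big(\sum v_l\lambda_l\Big)+\sum u_lv_l\Big(\frac{\varphi_l''}{\varphi_l}-\lambda_l^2\Big).$$
Thus $\int(\partial_u\Phi)^4/\Phi^3\le C|u|^4$ and $\int(\partial_u\partial_v\Phi)^2/\Phi\le C|u|^2|v|^2$.

Put $\pi(s,t)=\frac12[\Phi(\cdot-su-tv)+\Phi(\cdot+su+tv)]$, and denote partial derivatives by subscripts. By convexity of $x^4/y^3$ and $x^2/y$,
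$$\int\pi_s^4/\pi^3\le C|u|^4,\qquad\int\pi_t^4/\pi^3\le C|v|^4,\qquad\int\pi_{st}^2/\pi\le C|u|^2|v|^2.$$
For $\iota>0$ let $\Gamma=\sqrt{\pi+\iota}$. Then $|\Gamma_{st}|\le|\pi_{st}|\pi^{-1/2}+|\pi_s\pi_t|\pi^{-3/2}$, whence $\|\Gamma_{st}\|_2\le C|u||v|$. Since $\Gamma(s,t)=\Gamma(-s,-t)$,
$$2[\Gamma(1,1)-\Gamma(1,-1)]=\iint_{[-1,1]^2}\Gamma_{st}\,ds\,dt.$$
Take $L_2$-norms and let $\iota\to0$. ∎

### 5.2. Proof of Proposition 1

Outside an event of probability $o(1)$, the first half of the data contains two independent Poisson samples of mean size $n/8$. We use only these.

Call a cube $I\subset\mathcal X_+$ *good* if every part of $I$ and of $-I$ contains a point of the first Poisson sample with $1-\varepsilon_i\le a$, and one with $1+\varepsilon_i\le a$. Since $nh^da^\gamma\asymp1$, cells are good independently, each with probability at least $c$. A cube of side $Rh$ is good with probability at least $1-C\exp(-cR^d)$.

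If $u\in\mathcal F$ and $e=f-u$, then
$$-(1+\varepsilon_i)\le e(X_i)\le1-\varepsilon_i.\tag{5}$$
By continuity, every part of a good cube and of its mirror image contains a point with $|e|\le a$. So Lemma 1 applies with $A=a$. In particular, on a good cell and on its mirror image,
$$|e(x)-e(y)|\le C_0a(|x-y|/h)^{\beta_1}.\tag{6}$$
If $u$ is even, we also have $g(x)=e(x)-e(-x)$.

Choose $R\ge1$ so that a cube of side $Rh$ is good with probability at least $1-\alpha$, and put $B_1=2C_0R^\beta$. Suppose that $\|g\|_\infty>B_1a$, and take such a cube containing a maximum point of $|g|$. If it is good, Lemma 1 excludes every even $u$ from $\mathcal F$, as required.

Now suppose that $\|g\|_\infty\le B_1a$. In the rest of this proof, constants may depend on $B_1$. Fix a cell $I$. By Lemma 1, $|g(x)-g(y)|\le Ca(|x-y|/h)^{\beta_1}$ on $I$. Put
$$\ell(x)=h\,(c_1|g(x)|/a)^{1/\beta_1}.$$
Choose $c_1<1/(4C_0)$ so small that $\ell(x)\le h$, and that $|g(y)|\le2|g(x)|$ whenever $x,y\in I$ and $|y-x|\le5\ell(x)$.

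By Vitali's covering lemma, there are disjoint balls with centers $x_k\in I$ and radii $\ell_k=\ell(x_k)>0$ whose fivefold enlargements cover $I\cap\{g\ne0\}$. Put $G_k=|g(x_k)|$. Then
$$\mu_I:=h^{-d}\int_I(|g|/a)^\kappa\le C\sum_k(\ell_k/h)^d(G_k/a)^\kappa.$$

Let $O_k$ be the intersection of the $k$th ball with $I$, and let $\varsigma_k$ be the sign of $g(x_k)$. Let $E_k$ be the event that the second Poisson sample contains points with
$$X_i\in O_k,\quad 1-\varsigma_k\varepsilon_i\le G_k/4,\qquad X_j\in-O_k,\quad 1+\varsigma_k\varepsilon_j\le G_k/4.$$
If $I$ is good and $E_k$ occurs, then $\Delta^0=1$. Otherwise (5) and (6), applied to an even $u\in\mathcal F$, would give
$$G_k=\varsigma_k\big(e(x_k)-e(-x_k)\big)\le G_k/2+2C_0c_1G_k<G_k.$$

The events $E_k$ are independent, and
$$\mathbf P(E_k)\ge c\big[(\ell_k/h)^d(G_k/a)^\gamma\big]^2\ge c(\ell_k/h)^d(G_k/a)^\kappa.$$
So the cell forces rejection with probability at least $c(1-e^{-c\mu_I})$. Since $\mu_I\le B_1^\kappa$, this is at least $c\mu_I$. Independence of the cells gives
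$$\mathbf P_f\{\Delta^0=0\}\le\exp\Big(-ch^{-d}\int(|g|/a)^\kappa\Big)+o(1).$$
It remains to take $B\ge B_1$ large enough. ∎

### 5.3. Proof of Proposition 2

If $\Delta^0=0$, every good cell is retained: apply (6) to $f-u$ and to $f-\hat s$. The sum $\sum_I\mathbb I\{I\text{ is good}\}\int_Ig^2$ has independent terms and mean at least $c\|g\|_2^2$. By (3), its variance is at most $B^2a^2h^d\|g\|_2^2$. Since $a^2h^d=o(r_n)$, Chebyshev's inequality completes the proof. ∎

### 5.4. Proof of Proposition 3

Let $\tilde\varepsilon_i=\tilde Y_i-f(\tilde X_i)$. The triples $(U_i,\tilde X_i,\tilde\varepsilon_i)$ are i.i.d., and $\tilde\varepsilon_i$ is independent of $(U_i,\tilde X_i)$. The density of $U_i$ is even and lies in $[p_0,p_1]$. The points $U_i$ and $\tilde X_i$ lie in the same cell or mirror cell, and
$$|U_i-\tilde X_i|\le\ell_n=o(h\tau).$$
Indeed, $\ell_n=0$ in the first two constructions. In the third, $\ell_n/h\asymp h^{\gamma\beta/d}(\ln n)^{2/d}$, which is $o(\tau)$ by the inequality in (D2). In particular, $D^2\ell_n^2=o(r_n)$ and $4\ell_n\le b_0$.

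For every $x\in\mathcal R$, integration in polar coordinates and (1) give
$$\int_{y\sim x}w(x,y)^{2\gamma-4}dy\asymp\Psi:=\int_{|z|\le\sqrt d\,b}w(0,z)^{2\gamma-4}dz\asymp a^{2\gamma-4}h^d\Lambda\asymp(nr_n)^{-2}.\tag{7}$$

Call a pair $x\sim y$ *ordinary* if $\max(|g(x)|,|g(y)|)\le w(x,y)/8$. Obtain $\tilde T$ from (2) by deleting the terms for which $(\bar U_i,\bar U_j)$ is not ordinary and the two signs differ. These terms are nonnegative, so $\tilde T\le\hat T_n$. If $g=0$, nothing is deleted. Write $\tilde T=r_n\sum_{i\ne j}k_{ij}$.

*Variance.* The function $e=f-\hat s$ is $D$-Lipschitz on each retained cell and on its mirror image, and $g(x)=e(x)-e(-x)$. In every remaining term, therefore, $|e(\tilde X_i)-e(\tilde X_j)|\le w_{ij}/2$. Hence
$$|k_{ij}|\le Cw_{ij}^{-2}\,\mathbb I\{\bar U_i\sim\bar U_j,\ 1-\tilde\varepsilon_i\le2w_{ij},\ 1+\tilde\varepsilon_j\le2w_{ij}\}.\tag{8}$$
This gives $\mathbf Ek_{12}^2\le C\Psi$.

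Let $k,k'$ be two terms sharing exactly one index, with weights $w,w'$. Given the positions, both are nonzero with probability at most $C(ww')^\gamma\min(w,w')^\gamma\le C(ww')^{3\gamma/2}$. Since $w\le Ca$, the Cauchy–Schwarz inequality gives
$$\mathbf E|kk'|\le C\sup_x\Big(\int_{y\sim x}w^{3\gamma/2-2}dy\Big)^2\le C\Psi h^da^\gamma\le C\Psi/n.$$
Thus $\operatorname{Var}\tilde T\le Cr_n^2n^2\Psi\le C$.

*Mean.* Let $G(t)=\mathbf E\big(t-(1-\varepsilon_1)-(1+\varepsilon_2)\big)_+^2$. Its derivative is Lipschitz, and by (N1)
$$G''(t)=2\mathbf P\{(1-\varepsilon_1)+(1+\varepsilon_2)\le t\}\asymp t^{2\gamma}\quad\text{for almost all } t\in(0,1].$$

Condition on $\bar U_1=x$ and $\bar U_2=y$, where $x\sim y$, and write $w=w(x,y)$. The two signs are then independent and fair. Let $e_1^\pm$ and $e_2^\pm$ be independent variables distributed as $e(\tilde X_1)$ given $U_1=\pm x$ and as $e(\tilde X_2)$ given $U_2=\pm y$. Put $g_i=e_i^+-e_i^-$ and $t_0=w+e_1^--e_2^-$. Then
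$$|g_1-g(x)|\le2D\ell_n,\qquad|g_2-g(y)|\le2D\ell_n,\qquad|t_0-w|\le w/4.$$

For an ordinary pair, the conditional mean of $4w^4k_{12}$ is the expectation of
$$G(t_0+g_1)+G(t_0-g_2)-G(t_0+g_1-g_2)-G(t_0)=g_1g_2\int_0^1\!\!\int_0^1G''(t_0+ug_1-vg_2)\,du\,dv.\tag{9}$$
Here $|g_i|\le w/4$, so the argument of $G''$ lies in $[w/4,7w/4]$. The double integral is therefore of order $w^{2\gamma}$. Using $2g_1g_2\ge g_1^2-(g_1-g_2)^2$, we obtain
$$\mathbf E(k_{12}\mid x,y)\ge w^{2\gamma-4}\Big[cg(x)^2-C(g(x)-g(y))^2-CD^2\ell_n^2-Cg_*(x)^2-Cg_*(y)^2\Big].\tag{10}$$

Inequality (10) also holds for a pair that is not ordinary. In that case (8) bounds the left side from below by $-Cw^{2\gamma-2}$, while $w^2+g(x)^2\le65\big(g_*(x)^2+g_*(y)^2\big)$.

Now integrate (10) over $x\sim y$, using (7) and
$$\int_{\{x:\ x,\,x+z\in\mathcal X\}}(g(x+z)-g(x))^2dx\le|z|^2\|\nabla g\|_2^2.$$
This gives the stated bound on the mean. If $g=0$, then (7) and (9) give $|\mathbf E\hat T_n|\le CD^2\ell_n^2/r_n=o(1)$. ∎

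### 5.5. Proof of Proposition 4

Fix $\chi\in C_c^\infty((0,1)^d)$ with $0\le\chi\le1$ and $\chi=1$ on $Q=[1/3,2/3]^d$. For $x\in\mathcal X$, let $t=t(x)\in[0,1]^d$ be the rescaled position of $\bar x$ in its cell. The constant $c_0>0$ below is small and fixed.

**Case I.** Compare $f_0=0$ with the function $f_1$ that equals $\delta c_0a\operatorname{sg}(x)\chi(t)$ on one cell and its mirror image, and vanishes elsewhere. Then $f_1\in\Omega_1(c\delta^2a^2h^d)$. By (4), $\rho^2(P_0,P_1)\le Cnh^d(\delta a)^\gamma\le C\delta^\gamma$.

**The priors in the other cases.** We combine Ingster's random signs [3] with a random even function of much larger amplitude. Cut $Q$ into $J^d$ equal cubes $Q_\nu$, and let $\psi_\nu$ be $\chi$ rescaled to $Q_\nu$. Independently for each cell, put
$$f_j(x)=c_0a\Big[\chi(t)\sum_{|k|\le n}\theta_k(t/2)^k+\delta\tau\operatorname{sg}(x)^j\sum_\nu\omega_\nu\psi_\nu(t)\Big],\qquad j=0,1.\tag{11}$$
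Here $k$ is a multi-index, the $\theta_k$ have the density $\zeta$ from Lemma 2, the $\omega_\nu$ are fair signs, and all these variables are independent.

Since $|\theta_k|\le1$, the derivatives of the polynomial of any fixed order are bounded on $[0,1]^d$, uniformly in $n$. Also $\tau J^\beta\le2^\beta$. For $c_0$ small enough, it follows that $f_0\in\Omega_0$ and $f_1\in\Omega_1(c\delta^2r_n)$.

We repeatedly use the following fact. If an auxiliary variable has the same law in two experiments, their squared Hellinger distance is at most the mean of the conditional squared distances.

**Case II with $\beta\le1$.** Condition on the design and on all $\theta_k$. The observations belonging to different cubes $Q_\nu$, or to different cells, are then independent. Fix one small cube. Let $N_+$ and $N_-$ be the numbers of its observations with $\operatorname{sg}(X_i)=1$ and $-1$. Let $A_\pm$ and $B_\pm$ be the laws of these two groups under $f_0$, given $\omega_\nu=\pm1$. The mixtures to be compared are
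$$\tfrac12(A_+\otimes B_++A_-\otimes B_-)\quad\text{and}\quad\tfrac12(A_+\otimes B_-+A_-\otimes B_+).$$
Their difference is $\frac12(A_+-A_-)\otimes(B_+-B_-)$, and their sum factorizes in the same way. The quantity $\int(dP-dP')^2/(dP+dP')$ lies between $\rho^2$ and $2\rho^2$. So, by (4), the squared distance for this cube is at most
$$2\rho^2(A_+,A_-)\rho^2(B_+,B_-)\le CN_+N_-(\delta a\tau)^{2\gamma}.$$
Summing over the cubes and averaging over the design gives
$$\rho^2(P_0,P_1)\le Cn^2(h\eta)^d(\delta a\tau)^{2\gamma}\le C\delta^{2\gamma}h^{-d}\tau^\kappa=C\delta^{2\gamma}.$$

**Cases II–IV with $\beta>1$.** Now $\kappa=2\gamma+d$. Condition on the design and on the labels $K_i$ of Lemma 2. The cells are conditionally independent, so it suffices to bound the mean contribution of one cell by $C\delta^{2\gamma}h^d$.

Below, indices run over the observations with $\bar X_i$ in this cell. Put $t_i=t(X_i)$, $\sigma_i=S_i/(c_0a)$ and $\Xi=((\theta_k),(\xi_i))$. The vector of normalized responses $Y_i/(c_0a)$ is the sum of $\mathcal A\Xi$ and the second term in the brackets of (11), where $\mathcal A$ is the linear map
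$$(\mathcal A\Xi)_i=\chi(t_i)\sum_k\theta_k(t_i/2)^k+\sigma_i\xi_i.$$
Observations with small $\sigma_i$ are very precise. We shall reproduce a shift of such an observation by changing the polynomial. Define
$$Z^2=1+\sum_l\min(1,\sigma_l^{-2}),\qquad \Pi_{ij}=\prod_{l\ne i,j:\ \sigma_l\le1}\frac{3\sqrt d}{\max(|t_i-t_l|,\sigma_l)}\ge1.$$
Let $Z_{ij}$ be $Z$ with the terms $i,j$ omitted, so that $Z^2\le3Z_{ij}^2$.

**Lemma 4.** *For each $i$ with $t_i\in Q$, there is a vector $v_i$ such that $\mathcal Av_i$ is the $i$th unit vector. These vectors can be chosen so that, with $V_i=|v_i|$,*
$$\Big|\sum z_iv_i\Big|^2\le Z^2\sum z_i^2V_i^2\quad\text{for all real } z_i,\tag{12}$$
$$V_i\le\min\Big(\frac1{\sigma_i},\frac{CZ\Pi_{ij}}{|t_i-t_j|}\Big)\ \text{ for all } j\ne i,\qquad V_i\le Z\max\big(1,\max_{j\ne i}\sigma_j^{-1}\big).\tag{13}$$
*Moreover, $\mathbf Ee^{Z^2}\le C$, and for $0\le\mu<\gamma+d$,*
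$$\mathbf E\big(e^{Z_{ij}^2}\Pi_{ij}^\mu\mid X_i,X_j,K_i,K_j\big)\le C(\mu).\tag{14}$$

*Proof.* One solution of the equation for $v_i$ has a single nonzero coordinate, equal to $1/\sigma_i$, in the position of $\xi_i$. Use it if $\sigma_i>1$. If $\sigma_i\le1$, use the solution of least norm. The vectors of the first kind are orthogonal, and there are at most $Z^2-1$ of the second kind. The Cauchy–Schwarz inequality gives (12).

Clearly $V_i\le1/\sigma_i$, and (13) is immediate if $\sigma_i>1$. Let $\sigma_i\le1$. For a set of indices $\mathcal J\not\ni i$, consider the Lagrange-type polynomial
$$P(t)=\prod_{l\in\mathcal J}\frac{\langle t-t_l,\,t_i-t_l\rangle}{|t_i-t_l|^2}=\sum_k\vartheta_k(t/2)^k.$$
Multiplying a polynomial by one coordinate of $t$ doubles the Euclidean norm of its coefficients in this basis. So both $|\vartheta|$ and $\sup_{[0,1]^d}|P|$ are at most $\prod_{l\in\mathcal J}3\sqrt d/|t_i-t_l|$.

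Take the vector whose $\theta$-part is $\vartheta$, whose $\xi_i$-coordinate is zero, and whose $\xi_l$-coordinate is $-\chi(t_l)P(t_l)/\sigma_l$ for $l\ne i$. It solves the equation for $v_i$. Since $P(t_l)=0$ for $l\in\mathcal J$,
$$V_i^2\le\prod_{l\in\mathcal J}\frac{9d}{|t_i-t_l|^2}\,\Big(1+\sum_{l\notin\mathcal J\cup\{i\}}\sigma_l^{-2}\Big).$$
The choice $\mathcal J=\varnothing$ gives the last bound in (13). For the remaining bound, take
$$\mathcal J=\{j\}\cup\{l\ne i:\ \sigma_l\le\min(1,|t_i-t_l|)\}.$$
The last factor in the estimate for $V_i^2$ is at most $Z^2\prod\sigma_l^{-2}$, where the product runs over $l\notin\mathcal J\cup\{i\}$ with $\sigma_l\le1$. For these $l$ we have $\sigma_l=\max(|t_i-t_l|,\sigma_l)$, and (13) follows.

The variable in (14) is $e$ times a product of $n-2$ conditionally independent factors, one for each other observation. The factor equals one for an observation outside the cell. By (D1) and Lemma 2,
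$$\mathbf P\{\bar X_l\text{ is in the cell},\ t_l\in E,\ \sigma_l\le y\}\le Cn^{-1}|E|\,y^\gamma.\tag{15}$$
Since $\gamma<2$, the term $\min(1,\sigma_l^{-2})$, taken as zero outside the cell, has mean at most $C/n$. Also, observation $l$ lies in the cell and satisfies $\max(|t_i-t_l|,\sigma_l)\le y$ with probability at most $Cy^{\gamma+d}/n$. As $\mu<\gamma+d$, each factor has mean at most $1+C(\mu)/n$. This proves (14), and the same argument bounds $\mathbf Ee^{Z^2}$. ∎

We return to the proposition. Put
$$u_\nu^\pm=\delta\tau\sum_{i:\ t_i\in Q_\nu,\ \operatorname{sg}(X_i)=\pm1}\psi_\nu(t_i)v_i.$$
Under the two priors, the normalized responses in the cell are, respectively,
$$\mathcal A\Big(\Xi+\sum_\nu\omega_\nu(u_\nu^++u_\nu^-)\Big)\quad\text{and}\quad\mathcal A\Big(\Xi+\sum_\nu\omega_\nu(u_\nu^+-u_\nu^-)\Big).$$

Call $\nu$ *special* if $Q_\nu$ contains a point $t_i$ with $\sigma_i\le1$. We pass from the first vector to the second in at most $Z^2$ steps.

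First change the sign of $u_\nu^-$ for the special $\nu$, one at a time. Given the other signs, Lemma 3 bounds the squared distance for each step by $C\min(1,|u_\nu^+|^2|u_\nu^-|^2)$. Applying $\mathcal A$ cannot increase it.

Then change all the remaining signs in one step. For these $\nu$, the vectors $u_\nu^\pm$ involve disjoint groups of coordinates of $\Xi$. Given the special signs, the laws before applying $\mathcal A$ are products over these groups and the remaining coordinates. So the bounds of Lemma 3 may be added.

By the triangle inequality and (12), the conditional squared distance for the cell is at most
$$CZ^2\sum_\nu\min(1,|u_\nu^+|^2|u_\nu^-|^2)\le CZ^6\sum_{(i,j)}\min(1,\delta^4\tau^4V_i^2V_j^2).\tag{16}$$
The last sum runs over $i\ne j$ with $t_i,t_j\in Q$ and $|t_i-t_j|\le\sqrt d\,\eta$.

Fix $\mu$ with $0<\mu\le4-2\gamma$ and $\mu<\gamma+d$. Then $\min(1,x^2)\le x^{\gamma+\mu/2}$ for $x\ge0$, and Lemma 2 gives
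$$\mathbf E\big[\min(\sigma_i^{-1},y)^{\gamma+\mu/2}\mid X_i\big]\le Ca^\gamma y^{\mu/2}.$$
In (16), use (13), replace $Z$ by $\sqrt3Z_{ij}$, and integrate over $\sigma_i$ and $\sigma_j$. Next integrate over the other observations, using (14) and $(\Pi_{ij}\Pi_{ji})^{\mu/2}\le\Pi_{ij}^\mu+\Pi_{ji}^\mu$. Since $n^2h^{2d}a^{2\gamma}\le C$, the pairs with $t_i-t_j$ in a given set $E$ contribute to the mean of (16) at most
$$C\delta^{2\gamma}\tau^{2\gamma}\int_E(\tau/|z|)^\mu\,dz.\tag{17}$$

We choose $\mu$ separately on two regions.

* For $|z|\le\tau$, take any admissible $\mu<d$. Then (17) is at most $C\delta^{2\gamma}\tau^\kappa$.
* For $\tau<|z|\le\sqrt d\,\eta$ and $\kappa<4$, take $d<\mu<\min(\gamma+d,4-2\gamma)$. The bound is again $C\delta^{2\gamma}\tau^\kappa$.
* For $\tau<|z|\le\sqrt d\,\eta$ and $\kappa\ge4$, take $\mu=4-2\gamma\le d$. The bound is $C\delta^{2\gamma}\tau^4\Lambda$.

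By the definition of $\tau$ and (1), each bound is at most $C\delta^{2\gamma}h^d$. Summing over the cells gives $\rho^2(P_0,P_1)\le C\delta^{2\gamma}$. ∎

### 5.6. Proof of Proposition 5

Let $f$ be the function $f_1$ in (11) with $J=1$, all $\theta_k=0$, all signs equal to one, and $\tau$ replaced by $h^{d/\kappa}$. Then $f\in\Omega_1(c\delta^2\bar r_n)$.

Fix a cell, use the notation of Lemma 4, and put $V_*=\max(1,\max_iV_i)$. Since $V_i\le1/\sigma_i$, we have $\sum V_i^2\le Z^2V_*^2$. By (12), the vector $(f(X_i)/(c_0a))_i$ equals $\mathcal Au$ for some $u=(u^\theta,u^\xi)$ with
$$|u|\le\delta h^{d/\kappa}Z^2V_*.$$

We claim that
$$\mathbf P\{Z^2V_*>x\}\le Cx^{-\kappa},\qquad x>0.\tag{18}$$
The event $Z^3>x$ satisfies this bound because $\mathbf Ee^{Z^2}\le C$. If $Z^3\le x<Z^2V_*$, then $V_i>x/Z^2\ge Z$ for some $i$. By (13), there is then $j\ne i$ with
$$\sigma_i\le Z^3/x,\qquad\sigma_j\le Z^3/x,\qquad|t_i-t_j|\le CZ^3\Pi_{ij}/x.$$
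Replace $Z$ by $\sqrt3Z_{ij}$. Integrate over $\sigma_i$, $\sigma_j$ and $X_j$, and then apply (14) with $\mu=d$. The sum of the resulting probabilities over all pairs is at most $Cx^{-2\gamma-d}=Cx^{-\kappa}$. This proves (18).

Fix $c_2\in(0,1]$ so small that $c_2S_i<1-|\varepsilon_i|$, as Lemma 2 permits. By (18) and a union bound, with probability at least $1-C\delta^\kappa$ we have $|u|\le c_2$ in every cell. On this event define, cell by cell,
$$s(x)=c_0a\,\chi(t)\sum_ku_k^\theta(t/2)^k.$$
The coefficients are bounded by one, so $s\in\Omega_0$. Finally, $f(X_i)-s(X_i)=S_iu_i^\xi$, and therefore
$$|Y_i-s(X_i)|\le|\varepsilon_i|+c_2S_i<1\quad\text{for all } i.\qquad∎$$
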